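# A provable superquadratic quantum speedup for tensor PCA over classical tensor contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The quartic quantum speedup for tensor PCA compares two particular algorithms, and known lower bounds are too coarse to certify any speedup. We prove that a superquadratic speedup holds against a large class of classical algorithms, at every even order $k\ge4$. The class consists of arithmetic circuits of degree up to $e^{\Theta(\sqrt{\log n})}$ that avoid a specific kind of massive cancellation, judged by the usual mean–variance criterion. It contains the Kikuchi power method, hypergraph counting, and nonnegative sums of tensor networks contracted in any order, with or without fast matrix multiplication. At a signal strength indexed by a large constant $\ell$, we give a quantum algorithm with $n^{(1/4+o(1))\ell}$ gates, and we show that such circuits need more than $n^{0.7\ell}$ gates. The speedup exponent exceeds $2.8$ for $k=4$, exceeds $3$ for every even $k\ge6$, and exceeds $3.75$ for large $k$. The quantum algorithm is new: it replaces powers of the Kikuchi matrix by a sum over heaps of gates. The lower bound shows that small circuits correlate only with graphs of small carving width, and then counts those graphs.

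## 1 Introduction

### 1.1 Motivation

In tensor PCA [1] we observe
$$T=\lambda z^{\otimes k}+W\in(\mathbb R^n)^{\otimes k},$$
where $W$ has independent standard normal entries and $z$ is uniform on the sphere of radius $\sqrt n$. The task of **detection** is to tell this planted case from the null case $T=W$.

Hastings [2] found a quantum algorithm that is quartically faster than the classical Kikuchi method [3]. Schmidhuber *et al.* [4] extended it to planted kXOR. Fontana *et al.* [5] compiled it into explicit circuits and estimated its cost at $k=4$. Their interest rests on the speedup being more than quadratic, since error correction is expected to consume a quadratic gain [6].

That premise is fragile, because the classical baseline keeps moving. Gupta *et al.* [7] reduced the speedup for planted kXOR to about quadratic when $k$ is large. Hastings [8] proposed accelerations of both algorithms for tensor PCA. It is therefore natural to ask whether a better choice of statistic, or a better way to evaluate it, would remove the advantage.

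We show that for tensor PCA it would not, within the class of algorithms defined in Section 1.3. There are three ingredients:

- a **quantum algorithm** with an explicit threshold and no logarithmic loss;
- a **count of regular graphs of bounded width**, with an explicit growth constant;
- a **circuit lower bound** that turns this count into an exponent of $n$.

### 1.2 The Kikuchi method and known lower bounds

Throughout, $k=2h\ge4$ is even. We write $\lambda^2=\beta n^{-k/2}$ and parameterize $\beta$ by a number $\ell$:
$$\beta=\frac1{\gamma_k\,\ell^{\,h-1}},\qquad \gamma_k=\binom{2h}{h}\frac{h^{h+1}}{(h-1)^{h-1}}.\tag{1}$$
For example, $\gamma_4=48$ and $\gamma_6=405$.

For every constant $\ell$, detection takes polynomial time, with an exponent that grows with $\ell$. Li [9] proved this by counting hypergraphs, and Kothari and Xu [10] proved it for the Kikuchi matrix. Schmidhuber and Hastings [11] obtained the corresponding tradeoff for kXOR, with a quartic speedup over the spectral algorithm.

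The evidence for hardness consists of lower bounds on the degree of a polynomial statistic [12, 13] or of a sum-of-squares proof [14]. A statistic needs degree $\Omega(\ell)$. This does not say whether its evaluation costs $n^{\ell}$ or $n^{\ell/100}$, so it cannot certify a polynomial speedup. For that one needs a bound on the cost itself, with a good constant in the exponent. To our knowledge, no such bound was known.

### 1.3 The classical model

An arithmetic circuit takes the entries of $T$ and arbitrary real constants as inputs. Its gates are $+$ and $\times$, each with two ordered arguments. Its *size* is its number of nodes. Its *formal degree* is $1$ at entries, $0$ at constants, the maximum at a sum, and the sum at a product. The circuit may depend arbitrarily on $n$ and $\lambda$.

As in the low-degree literature [12], we measure its output $f$ by
$$\operatorname{Adv}(f)=\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}},$$
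where $1$ denotes the planted case and $0$ the null case. A statistic that strongly separates the two cases has $\operatorname{Adv}(f)\to\infty$.

Evaluate the circuit at $W+X$, where $W$ is a numerical tensor and the entries of $X$ are symbols that neither commute nor associate. A monomial is then an ordered binary tree whose leaves are labeled by entries. For a tree $\tau$ with $|\tau|\ge1$ leaves, let
$$F_\tau(W)\in\big((\mathbb R^n)^{\otimes k}\big)^{\otimes|\tau|}$$
be the tensor of coefficients of the monomials of shape $\tau$.

We call the circuit **positive** if every $F_\tau(0)$ is entrywise nonnegative. For any circuit of formal degree at most $D$, its **cancellation ratio** is
$$\kappa=\max_\tau\left(\frac{\mathbb E_W\|F_\tau(W)\|^2}{D^{|\tau|}\operatorname{Var}_0f}\right)^{1/2},$$
where $W$ is standard Gaussian. Positive circuits have $\kappa\le1$ (Proposition 6).

Every circuit with nonnegative constants is positive. This covers the following methods.

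- Power iteration on an unfolding, a partial trace or a Kikuchi matrix, started from a basis vector or from a tensor power of $T$.
- Nonnegative sums of tensor networks, with any contraction order and any reuse of intermediate results.
- Hypergraph counting by color coding, as in [9], for each fixed coloring.

Fast matrix multiplication by a bilinear algorithm, such as Strassen's, uses negative constants. It leaves every $F_\tau$ unchanged, so it preserves positivity.

### 1.4 Summary of contributions

**Theorem 1.** *For every even $k\ge4$ there is a constant $c_k$, bounded below as in Table 1, with the following property. For every $\varepsilon>0$ there are $\delta>0$ and $\ell_0$ such that, for each fixed $\ell\ge\ell_0$, the following hold at signal strength (1) as $n\to\infty$.*

*(a) A quantum algorithm solves detection with error probability $o(1)$ using $n^{(1+\varepsilon)\ell/4}$ gates, classical preprocessing included.*

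*(b) Every arithmetic circuit of size at most $n^{c_k\ell}$ and formal degree at most $D=\lfloor e^{\delta\sqrt{\log n}}\rfloor$ satisfies*
$$\operatorname{Adv}(f)\le\varepsilon+\kappa\,n^{-\delta\ell}.$$
*In particular, every such positive circuit has $\operatorname{Adv}(f)\le\varepsilon+o(1)$.*

| Order | $c_k$ exceeds | Speedup exponent $4c_k$ exceeds |
|---|---|---|
| $k=4$ | $0.70$ | $2.8$ |
| $k=6$ | $0.79$ | $3.16$ |
| $k\ge8$ | $3/4$ | $3$ |
| $k$ sufficiently large | $15/16$ | $3.75$ |

*Table 1. Classical exponents and the resulting speedups.*

**A quantum algorithm from heaps of gates.** A power of the Kikuchi matrix is a sum over sequences of gates. Gates on disjoint registers commute, so a given tensor network can appear many times, and the multiplicities are very uneven. We give each network weight one by summing over *heaps* [15, 16]. This is in the spirit of non-backtracking walks. The same partial commutation governs the limiting spectrum of Kikuchi matrices [17]. Our analysis needs only second moments of the resulting operator (Sections 2 and 3).

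**Counting graphs of bounded width.** We bound the number of $k$-regular graphs of carving width $w$ (Section 4). For $k=4$ the growth rate per vertex is at most $69w$, while heaps on $L$ registers grow at rate about $48L$. The speedup is superquadratic because $69<2\cdot48$.

**From circuit size to width.** A circuit of size $s$ has coefficient tensors of rank at most $s$ across each cut of a parse tree. This principle is due to Nisan [18], and was developed for non-associative circuits in [19, 20]. We combine it with the expansion of the planted distribution in graphs [13]. Small circuits turn out to be nearly orthogonal to every graph that is far from having small width (Section 5). Width is already known to govern the *exact* monotone computation of a single homomorphism polynomial [21]. Here the circuit may compute any statistic.

### 1.5 Scope

Part (b) is not a lower bound against all classical algorithms. It says nothing about branching on the data, degree above $D$, or circuits with $\kappa\ge n^{\delta\ell}$. Like other low-degree bounds, it controls $\operatorname{Adv}(f)$ and not every possible postprocessing of $f$.

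The theorem concerns dense tensors. It does not apply to sparse kXOR, where the algorithm of [7] chooses its arithmetic after seeing which entries were observed. The result is asymptotic and gives no practical resource estimate.

## 2 Quantum algorithm

### 2.1 Notation and tensor model

Logarithms are natural, and "with high probability" means with probability $1-o(1)$. Norms of tensors are Euclidean. Put $u=z/\sqrt n$, so that
$$n^{-h/2}T=\sqrt\beta\,u^{\otimes k}+n^{-h/2}W.$$
We call a tensor of this form a *copy of strength* $\beta$. In the null case the first term is absent.

One copy can be split into copies with independent noise and any strengths $\beta_i$ that sum to $\beta$, as in [4]. To do so, append fresh noise tensors and apply an orthogonal matrix with first column $(\sqrt{\beta_i/\beta})_i$.

The algorithm acts on $L$ registers of dimension $n$, where $k$ divides $L$. Write $U=u^{\otimes L}$. The guiding state is a product of maximally entangled pairs:
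$$\Gamma=\Big(n^{-1/2}\sum_ie_i\otimes e_i\Big)^{\otimes L/2},\qquad\langle U,\Gamma\rangle=n^{-L/4}.$$

### 2.2 Heaps of gates

The $k$ indices of a tensor are its *slots*. A *gate* is a set $A$ of $h$ registers together with an injection of $A$ into the $k$ slots. The chosen slots are the inputs. The other $h$ slots are the outputs, and are assigned to $A$ in increasing order. A gate thus turns a copy into a matrix on the registers in $A$.

A *heap* is a sequence of gates, up to exchanging neighbors that act on disjoint registers. Let $a_b$ be the number of heaps of $b$ gates. Since $a_{i+j}\le a_ia_j$, Fekete's lemma gives a growth rate $\rho=\rho_L$ with
$$\rho^j\le a_j\le e^{o(b)}\rho^j\qquad(0\le j\le b,\ b\to\infty).\tag{2}$$

**Proposition 2.** *As $L\to\infty$, $\rho_L\ge(1-o(1))\gamma_kL^{h-1}$.*

*Proof.* The Cartier–Foata identity [15] states that the generating series of heaps on $j$ registers is $1/I_j(x)$. Here $I_j(x)$ is the sum of $(-x)^{|S|}$ over all sets $S$ of pairwise disjoint gates. Conditioning on the last register gives
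$$I_j=I_{j-1}-y_jI_{j-h},\qquad y_j=x\,\frac{k!}{h!}\binom{j-1}{h-1}.$$

Take $0<x<1/\rho_L$. The series converge for all $j\le L$ and increase with $j$. Hence $r_j=I_{j-1}/I_j\ge1$, and
$$r_j\,(1-y_jr_{j-1}\cdots r_{j-h+1})=1.$$
Let $m_j=\min(r_{j-1},\dots,r_{j-h+1})$ and $y_*=(h-1)^{h-1}/h^h$. The maximum of $m(1-ym^{h-1})$ over $m\ge0$ is $(y_*/y)^{1/(h-1)}$. Therefore
$$y_jm_j^{h-1}<1,\qquad r_j\ge(y_j/y_*)^{1/(h-1)}m_j.$$

Fix $\xi>0$, and suppose that $y_j\ge(1+\xi)y_*$ for all $j\in[L-\sqrt L,L]$. Then $m_j$ grows by a fixed factor every $h-1$ steps, while it stays between $1$ and $y_*^{-1/(h-1)}$. This is impossible for large $L$. Letting $x\uparrow1/\rho_L$ gives
$$\rho_L\ge(1-o(1))\frac{k!\,L^{h-1}}{h!\,(h-1)!\,y_*}=(1-o(1))\gamma_kL^{h-1}.\qquad\square$$

A *colored heap* is a heap whose gates carry distinct colors. Its *ends* are the pairs (color, slot), the $L$ input legs and the $L$ output legs. Its wires form a perfect matching of the ends.

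**Proposition 3.** *A colored heap is determined by its matching.*

*Proof.* Suppose two colored heaps have the same matching. Each orients the wires forward in time, acyclically, with $h$ wires entering every gate. The two orientations agree at the legs.

Consider the wires on which they disagree, with the first orientation. These wires have equal in-degree and out-degree at each gate. If there were any, they would contain a directed cycle. So the orientations agree. Following the wires from the input legs now determines the registers and input slots of each gate in turn. $\square$

### 2.3 Overview of algorithm

Let $L$ be the least multiple of $k$ above $(1+\varepsilon/2)\ell$, and let $\beta_0=\beta/(1+\varepsilon/4)$. For large $\ell$ we have $L\ge16$ and $\beta\le1$, and Proposition 2 gives $\alpha:=\log(\rho\beta_0)>0$. Set
$$b=\lceil\sqrt{\log n}\,\rceil,\qquad Q=b^2,\qquad m=\Big\lceil\frac{L\log n}{\alpha b}\Big\rceil,\qquad\zeta=\frac{\alpha}{8L}.$$

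Split the data into $Q$ copies of strength $\theta^2=\beta_0/Q$, indexed by colors, and $mL/h$ *fresh* copies of strength $\beta_1=(\beta-\beta_0)h/(mL)$.

For a colored heap $H$, let $K_H$ be the product of its gates, each using the copy of its color. Define
$$K=\sum_{H\text{ with }b\text{ gates}}K_H.$$
The number of terms is $\nu=a_b\,Q(Q-1)\cdots(Q-b+1)$. It satisfies $\nu\ge a_bQ^b/2$ and $\nu=n^{o(1)}$. Put
$$\mu=\nu\theta^b,\qquad\Theta=e^{3\zeta b}\mu.$$
Both lie between $n^{-o(1)}$ and $n^{o(1)}$.

We use uniform singular value amplification [22, Theorem 30] in the following form. Given a block encoding of $K/n$, one can block-encode a contraction $K'$ with $n^{1+o(1)}$ queries. This $K'$ has the same singular vectors as $K$, with each singular value $\sigma$ replaced by a number $p(\sigma)\in[-1,1]$. For $\sigma\le\Theta$ we have $p(\sigma)=(1\pm1/n)\,\sigma/(2\Theta)$. It follows that, for every singular value,
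$$|p(\sigma)|\le\frac\sigma\Theta,\qquad\Big|p(\sigma)-\frac{\sigma}{2\Theta}\Big|\le\frac1n+\frac{3\sigma^2}{2\Theta^2}.\tag{3}$$

Finally, group the fresh copies into layers $\Lambda_1,\dots,\Lambda_m$. Each layer is the tensor product of $L/h$ copies, viewed as $n^h\times n^h$ matrices. The algorithm estimates the norm of
$$\Psi=K'\Lambda_m\cdots K'\Lambda_1\Gamma,$$
and reports the planted case if the estimate exceeds $\frac12n^{-L/4-1}$.

## 3 Analysis of detection

### 3.1 Theory

**Proposition 4.** *In the null case, $\mathbb E\|K\|_F^2\le2\nu n^L$. In the planted case, $\langle U,KU\rangle=(1+o(1))\mu$ with high probability, and*
$$\mathbb E\|KU\|^2,\ \ \mathbb E\|K^{\mathsf T}U\|^2\ \le\ e^{o(b)}\mu^2.$$

*Proof.* *Null case.* Heaps with different color sets are orthogonal in expectation. If $H$ and $H'$ have the same colors, then $\mathbb E\langle K_H,K_{H'}\rangle=n^{c-hb}$, where $c$ is the number of cycles in the union of their matchings.

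Each matching has $hb+L$ pairs. By Proposition 3, the expectation is $n^L$ if $H=H'$ and at most $n^{L-1}$ otherwise. The total is at most $(\nu+\nu^2/n)n^L$.

*Planted case.* By rotation invariance take $u=e_1$. Expand each gate as signal plus noise, and let $S\subseteq H$ be the set of noise gates in a term. A signal gate is $\theta$ times the projector onto $u^{\otimes h}$, so it pins the indices on its wires to $1$. The vector $U$ pins the wires at the input legs.

Each noise gate has entries of variance $n^{-h}$ and has $h$ outgoing wires. So the corresponding term of $KU$ has mean square norm $\theta^{2(b-|S|)}n^{-q}$, where $q$ counts the pinned wires leaving noise gates. There are $2^b\nu=n^{o(1)}$ terms. Those with $q\ge1$ therefore have total root mean square norm at most $n^{-1/2+o(1)}=o(\mu)$.

In $\langle U,KU\rangle$ the output legs are pinned as well, so $q\ge1$ whenever $S\ne\emptyset$. The terms with $S=\emptyset$ sum to $\mu$. This proves the claim about $\langle U,KU\rangle$.

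In $KU$, the condition $q=0$ means that $H$ is a heap of $b-j$ signal gates followed by a heap $S$ of $j$ noise gates. These terms sum to
$$\sum_{j=0}^b\theta^{b-j}\sum_{|S|=j}m_S\,K_S^{\rm noise}U,\qquad0\le m_S\le a_{b-j}Q^{b-j}.$$

Terms with different color sets are again orthogonal. For equal color sets, $\mathbb E\langle K^{\rm noise}_SU,K^{\rm noise}_{S'}U\rangle$ is $n^{-hj}$ times the number of labelings of the ends that are consistent with both heaps. It equals $1$ if $S$ and $S'$ have the same $hj$ unpinned wires, and is at most $1/n$ otherwise.

The unpinned wires determine the matching up to a permutation of the input legs. By Proposition 3, at most $L!$ heaps share them. Thus the displayed sum has mean square norm at most
$$2L!\sum_j\theta^{2(b-j)}\big(a_{b-j}Q^{b-j}\big)^2a_jQ^j=2L!\,Q^b\sum_ja_{b-j}^2\,a_j\,\beta_0^{b-j}.$$
Now $\mu^2\ge\frac14Q^ba_b^2\beta_0^b$. By (2), the bound is at most $e^{o(b)}\mu^2\sum_j(\rho\beta_0)^{-j}=e^{o(b)}\mu^2$.

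The argument for $K^{\mathsf T}U$ is the same with time reversed. $\square$

We now bound $\|\Psi\|$ in the two cases. With high probability every gate matrix has operator norm at most $4$. Then $\|K\|\le4^b\nu\le n$, so $K'$ is defined.

**No detection for a random tensor.** We have $\nu/\mu^2\le2/(a_b\beta_0^b)\le2e^{-\alpha b}$. By (3), Proposition 4 and Markov's inequality, with high probability
$$n^{-L}\|K'\|_F^2\le n^{-L}\|K\|_F^2/\Theta^2\le e^{-\alpha b}.$$
A fresh layer satisfies $\mathbb E\,(\Lambda\psi)(\Lambda\psi)^{\mathsf T}=n^{-L}\|\psi\|^2I$ for every vector $\psi$. Conditioned on such a $K'$, it follows that
$$\mathbb E\|\Psi\|^2=\big(n^{-L}\|K'\|_F^2\big)^m\le e^{-\alpha bm}\le n^{-L}.$$
Hence $\|\Psi\|\le n^{-L/2+1}\le n^{-L/4-3}$ with high probability.

**Detection for a spiked tensor.** By Proposition 4, with high probability $\|KU\|$ and $\|K^{\mathsf T}U\|$ are at most $e^{\zeta b}\mu$. Expand in singular vectors, and apply (3) and Cauchy–Schwarz:
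$$\langle U,K'U\rangle\ge\frac{\langle U,KU\rangle}{2\Theta}-\frac1n-\frac{3\|KU\|\,\|K^{\mathsf T}U\|}{2\Theta^2}\ge\frac14e^{-3\zeta b}-\frac1n-\frac32e^{-4\zeta b}\ge e^{-4\zeta b}.$$

Replace every fresh copy by its mean. Each layer becomes $\beta_1^{L/k}UU^{\mathsf T}$, and $\langle U,\Psi\rangle$ becomes
$$\big(\beta_1^{L/k}\langle U,K'U\rangle\big)^m\,n^{-L/4}\ge n^{-L/4-1/2-o(1)}.$$
Here we used $m=O(\sqrt{\log n})$ and $4\zeta bm=(\frac12+o(1))\log n$.

Now restore the fresh copies one at a time. The quantity $\langle U,\Psi\rangle$ is linear in each of them. So each new value is conditionally Gaussian, with the previous value as its mean.

For a Gaussian $Z$ with mean $x\ne0$, the density on $[-|x|/2,|x|/2]$ is at most $1/(2|x|)$. Hence $\mathbb P(|Z|\le y|x|)\le y$ for $y\le1/2$. Take $y=1/\log n$ in each of the $O(\sqrt{\log n})$ steps. With high probability the total loss is a factor $n^{o(1)}$, and so $\|\Psi\|\ge n^{-L/4-1}$.

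### 3.2 Resource estimation

Each gate matrix, divided by $4$, is a block of a unitary of dimension $2n^h$. That unitary can be computed and synthesized to error $n^{-L}$ at cost $n^{O(k)}$. Products and linear combinations of these unitaries give a block encoding of $K/n$, and then one of $K'$, at cost $n^{O(k)}$.

Thus a circuit with $n^{O(k)}$ gates prepares a state whose flagged branch is $4^{-mL/h}\Psi=n^{-o(1)}\Psi$. Amplitude estimation [23] determines an amplitude to additive error $x$, with high probability, from $O(x^{-1}\log n)$ uses of the circuit. Taking $x=n^{-L/4-2}$ separates the two cases.

The total cost is $n^{L/4+O(k)}$, which is at most $n^{(1+\varepsilon)\ell/4}$ for large $\ell$. This proves Theorem 1(a). $\square$

The vector $\Psi$ can also be computed classically in time $n^{L+O(k)}$. The speedup of this algorithm is therefore at most quartic.

## 4 Counting graphs of bounded width

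A *graph on $d$ vertices* will mean a perfect matching of the $N=kd$ slots $[d]\times[k]$. Take a rooted binary tree whose leaves are the vertices. A pair *leaves* a node if exactly one of its slots lies below that node. The graph has *carving width* at most $w$ if, for some tree, at most $w$ pairs leave each node.

For $0<t<1/2$ define
$$g(r)=(r-t)-\frac{r^2-t^2}2-t(1-t)\log\frac rt.$$
Call $(t,R,g_0)$ *admissible* if
$$R>t,\qquad R\ge\tfrac14,\qquad3R-t\le\tfrac74,\qquad0<g_0\le\min\{g(R),g(2R),\tfrac15\}.$$
Since $g'(r)=-(r-t)(r-1+t)/r$, the function $g$ first increases and then decreases on $[t,\infty)$. So admissibility implies
$$g(r)\ge g_0\ \text{ on }[R,2R],\qquad r-\frac{r^2}2\ge\frac7{32}\ge g_0\ \text{ on }[R,3R-t].\tag{4}$$

**Theorem 5.** *Fix $k$ and an admissible triple, and put $B=w/(t(1-t))$. For large $w$ and every $d\ge1$, the number of graphs on $d$ vertices with carving width at most $w$ is at most*
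$$2\,d!\,\Big(e^{O(\log w/w)}\,\frac{B^{h-1}}{g_0}\Big)^d.$$

*Proof.* If $N<RB$, we count all matchings. Since $R<1$,
$$\frac{(N-1)!!}{d!}\le\sqrt2\,\Big(\frac Ne\Big)^{hd}\Big(\frac ed\Big)^d\le\sqrt2\,\big(ke^{1-h}B^{h-1}\big)^d.$$
This suffices because $ke^{1-h}\le4/e<1/g_0$. From now on assume $N\ge RB$ and $k/B<R$.

*Cutting the tree into blocks.* Fix a tree that witnesses the width, and process it from the leaves upward. A leaf has mass $k/B$. An internal node has the sum of the masses passed up by its children. A node of mass less than $R$ passes up its mass. A node of mass at least $R$ is *cut* and passes up $t$. Every cut node has mass in $[R,2R)$.

The cut nodes and the root divide the tree into blocks, which themselves form a rooted tree. A block $P$ with $d_P$ vertices and $q_P$ child blocks has mass
$$r_P=kd_P/B+tq_P.$$
If the root block has mass less than $R$, merge it with one of its children. The root block then has mass in $[R,3R-t]$.

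If there are $p$ blocks, summing the masses gives
$$\frac NB=r_{\rm root}+\sum_{P\ne\rm root}(r_P-t).\tag{5}$$
In particular $p\le N/(B(R-t))=O(d/w)$.

Let $l_P\le w$ be the number of pairs leaving the top node of $P$, so that $l_{\rm root}=0$. The tree of blocks and the numbers $d_P,l_P$ can be chosen in $w^{O(d/w)}$ ways. Fix them. The number of ways to assign vertices to blocks is
$$\frac{d!}{\prod_Pd_P!}\le d!\,(Bg_0)^{-d}\,e^{Bg_0p},\tag{6}$$
by the inequality $x^j/j!\le e^x$.

*Counting the matchings.* We form each pair in the lowest block at which both of its slots are available. Block $P$ has its own $M_P=kd_P$ slots, and a group of $l_{P'}$ unmatched slots from each child $P'$. It pairs all but $l_P$ of these, and never pairs two slots from the same child.

Take a variable $x_0$ for the block's own slots and a variable $x_{P'}$ for each child, and let $S$ be their sum. The number of choices is $M_P!\prod_{P'}l_{P'}!$ times the coefficient of $x_0^{M_P}\prod_{P'}x_{P'}^{l_{P'}}$ in
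$$\frac{S^{l_P}}{l_P!}\exp\Big(\frac{S^2}2-\sum_{P'}\frac{x_{P'}^2}2\Big).$$

This series has nonnegative coefficients. We may therefore bound a coefficient by evaluating at $x_0=M_P/\sqrt B$ and $x_{P'}=t\sqrt B$, where $S=r_P\sqrt B$. Stirling's bound gives $M_P!\,x_0^{-M_P}\le O(\sqrt B)\,e^{-M_P}B^{M_P/2}$. So the number of choices at $P$ is at most
$$O(\sqrt B)\,e^{-M_P}B^{M_P/2}\cdot\frac{(r_P\sqrt B)^{l_P}e^{Br_P^2/2}}{l_P!}\cdot\prod_{P'}\frac{l_{P'}!\,e^{-Bt^2/2}}{(t\sqrt B)^{l_{P'}}}.$$

Multiply over all blocks. The factorials cancel, and $(r_P/t)^{l_P}\le(r_P/t)^{Bt(1-t)}$ because $r_P>t$. Distribute the factor $e^{-N}$ among the blocks by (5). The product is then at most
$$w^{O(p)}B^{N/2}\exp\Big(-B\Big(r_{\rm root}-\frac{r_{\rm root}^2}2\Big)-B\sum_{P\ne\rm root}g(r_P)\Big).$$
By (4) this is at most $w^{O(p)}B^{hd}e^{-Bg_0p}$. Multiplying by (6) completes the proof. $\square$

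For an admissible triple define
$$c^*=t(1-t)\,(\gamma_kg_0)^{1/(h-1)},\qquad\text{so that}\qquad\frac{\beta B^{h-1}}{g_0}=\Big(\frac w{c^*\ell}\Big)^{h-1}.\tag{7}$$
Table 2 lists the triples we use.

| $k$ | $t$ | $R$ | $g(R)$ | $g(2R)$ | $g_0$ | $c^*$ exceeds |
|---|---|---|---|---|---|---|
| $4$ | $0.09$ | $0.604$ | $0.1797$ | $0.1797$ | $0.179$ | $0.703$ |
| $6$ | $0.15$ | $0.56$ | $0.0964$ | $0.0977$ | $0.096$ | $0.794$ |
| $\ge8$ | $1/4$ | $0.49$ | $0.0250$ | $0.0249$ | $0.0249$ | $3/4$ |
| large | $3/8$ | $0.38$ | $8\cdot10^{-6}$ | $9\cdot10^{-4}$ | $8\cdot10^{-6}$ | $15/16$ |

*Table 2. Admissible triples. Values of $g$ are rounded down.*

For the last two rows, note that $c^*>4t(1-t)$ whenever $g_0\gamma_k/4^{h-1}>1$. The quantity $\gamma_k/4^{h-1}$ is the product of the increasing sequences $h\binom{2h}h4^{1-h}$ and $h^h/(h-1)^{h-1}$. It exceeds $41.4$ at $k=8$ and tends to infinity.

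We take $c_k$ to be any number strictly between the entry of Table 1 and $c^*$.

## 5 Classical lower bound

### 5.1 Formal coefficients

Letting the symbols commute again recovers Taylor's formula. Hence
$$\nabla^df(W)=\sum_{|\tau|=d}\ \sum_{\pi\in S_d}\pi F_\tau(W),\tag{8}$$
where $\pi$ permutes the $d$ tensor factors.

**Proposition 6.** *A positive circuit has $\kappa\le1$.*

*Proof.* The expansion at $W$ is obtained from the expansion at $0$ by substituting $W+X$ for $X$. So every entry of every $F_\tau(W)$ is a polynomial in $W$ with nonnegative coefficients. All moments of $W$ are nonnegative, and (8) gives $\mathbb E\|F_\tau(W)\|^2\le\mathbb E\|\nabla^df(W)\|^2$ for $d=|\tau|$.

Let $f_j$ be the component of $f$ of Hermite degree $j\le D$. Then
$$\mathbb E\|\nabla^df\|^2=\sum_jj(j-1)\cdots(j-d+1)\,\mathbb Ef_j^2\le D^d\operatorname{Var}_0f.\qquad\square$$

**Proposition 7.** *For a circuit of size $s$ and any node $x$ of $\tau$, the tensor $F_\tau(W)$ has rank at most $s$ as a matrix between the leaves below $x$ and the other leaves.*

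*Proof.* Write $F^a_\tau$ for the coefficient tensor at circuit node $a$. These tensors add at a sum. At a product $a=a'\times a''$, with $\tau=(\tau',\tau'')$,
$$F^a_\tau=a''(W)F^{a'}_\tau+a'(W)F^{a''}_\tau+F^{a'}_{\tau'}\otimes F^{a''}_{\tau''}.$$

Let $\tau_x$ be the subtree at $x$, and let $V$ be the span of the $s$ tensors $F^a_{\tau_x}$. We claim that every $F^a_\tau$ lies in $V$ tensored with the space of the other leaves. This is trivial if $x$ is the root. Otherwise it follows from the recursion, by induction along the circuit, simultaneously for all trees containing $\tau_x$. $\square$

For a graph $G$ on $d$ vertices, let $\Phi_G$ be the unit tensor that places $n^{-1/2}\sum_ie_i\otimes e_i$ on each pair. We identify the vertices with the leaves of $\tau$, from left to right.

**Proposition 8.** *Suppose $F$ has rank at most $s$ across each of $v$ nodes of $\tau$, and exactly $J$ pairs of $G$ leave at least one of these nodes. Then*
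$$|\langle F,\Phi_G\rangle|\le s^{v/2}n^{-J/2}\|F\|.$$

*Proof.* Take a singular value decomposition across a lowest chosen node. This gives $F=\sum_{i\le s}x_i\otimes F_i$, with orthonormal $x_i$ and $\sum_i\|F_i\|\le\sqrt s\,\|F\|$. Each $F_i$ is a contraction of $F$ that acts on only one side of every other chosen cut, so it inherits the rank bounds.

The chosen nodes partition the leaves into cells. Iterating, we write $F$ as a sum of tensors that factor over the cells and whose norms sum to at most $s^{v/2}\|F\|$.

Consider one such product tensor. Contracting a pair inside a cell with a unit vector does not increase the norm. The $J$ pairs between cells contribute the factor $n^{-J/2}$ and a contraction between distinct factors. By repeated Cauchy–Schwarz, that contraction is at most the product of the norms of the factors. $\square$

### 5.2 Proof of Theorem 1(b)

Choose $c_k<c'<c^*$ and put $w=\lfloor c'\ell\rfloor$. There is a constant $\eta>0$ such that, for large $\ell$, the size satisfies $s\le n^{(1-\eta)w}$. By Theorem 5 and (7), there is also a constant $\xi>0$ such that, for large $\ell$ and all $d$,
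$$\frac{\beta^d}{d!}\,\#\{G\text{ on }d\text{ vertices with carving width}\le w+2\}\le2e^{-3\xi d}.\tag{9}$$

**Expansion in graphs.** Let $\hat f_d=\mathbb E\nabla^df(W)/d!$ and $\sigma^2=\operatorname{Var}_0f$. The Hermite expansion gives $\sigma^2=\sum_{d\ge1}d!\,\|\hat f_d\|^2$. With $N=kd$, the moments of the sphere are
$$\mathbb Ez^{\otimes N}=\omega_N\,n^{N/4}\sum_G\Phi_G,\qquad\omega_N=\prod_{i=0}^{N/2-1}\frac n{n+2i}\le1.$$
Taylor's formula therefore gives
$$\mathbb E_1f-\mathbb E_0f=\sum_{d=1}^D\beta^{d/2}\,\omega_N\sum_G\langle\hat f_d,\Phi_G\rangle.\tag{10}$$

Pairing the moment formula with $\Phi_G$ shows that $\sum_{G'}\langle\Phi_G,\Phi_{G'}\rangle=1/\omega_N$. All these inner products are nonnegative. Hence every set $\mathcal G$ of graphs satisfies
$$\Big\|\sum_{G\in\mathcal G}\Phi_G\Big\|^2\le|\mathcal G|/\omega_N.\tag{11}$$

Call $G$ *narrow* if deleting at most $J_0=\xi d/\log(kD)$ pairs leaves a partial matching of carving width at most $w$. Otherwise call it *wide*. Both classes are invariant under permutations of the vertices.

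**Narrow graphs.** Given a narrow graph and its tree, pair the slots of the deleted pairs consecutively from left to right. The slots below a node form an interval, so at most two new pairs leave any node. The new graph has width at most $w+2$.

The new graph and the list of deleted pairs together determine $G$. There are at most $N^{2J_0}\le e^{2\xi d}$ such lists. By (9),
$$Z_d:=\frac{\beta^d}{d!}\,\#\{\text{narrow }G\}\le2e^{-\xi d}.$$
Also $Z_d\le\beta^dN^{N/2}$, which tends to $0$ for each fixed $d$ as $\ell\to\infty$. Both bounds are independent of $n$. So $\sum_dZ_d\le\varepsilon^2$ once $\ell_0$ is large.

By (11) and Cauchy–Schwarz, the narrow graphs contribute to (10) at most
$$\sum_d\sqrt{d!}\,\|\hat f_d\|\sqrt{Z_d}\le\varepsilon\sigma$$
in absolute value.

**Wide graphs.** Fix a wide graph $G$ and a tree $\tau$ with $d$ leaves. While more than $w$ undeleted pairs leave some node, choose that node and delete all pairs that leave it. Suppose this process chooses $v$ nodes and deletes $J$ pairs.

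Since $G$ is wide, $J>J_0$. In particular $v\ge1$, and so $J>vw\ge w$. Propositions 7 and 8 give
$$|\langle F_\tau(W),\Phi_G\rangle|\le n^{-\eta J/2}\|F_\tau(W)\|\le n^{-\eta w/4}\,n^{-\eta J_0/4}\,\|F_\tau(W)\|.$$

The sum of $\Phi_G$ over wide graphs is symmetric in the vertices. So (8) gives
$$\sum_{G\text{ wide}}\langle\hat f_d,\Phi_G\rangle=\sum_{|\tau|=d}\ \sum_{G\text{ wide}}\mathbb E\,\langle F_\tau(W),\Phi_G\rangle.$$
There are at most $4^d$ trees and at most $(kD)^{hd}$ graphs, and $\mathbb E\|F_\tau(W)\|\le\kappa\sigma D^{d/2}$. The wide graphs therefore contribute to (10) at most
$$\kappa\sigma\,n^{-\eta w/4}\sum_{d\ge1}\left(4(kD)^{h}D^{1/2}\exp\Big(-\frac{\eta\xi\log n}{4\log(kD)}\Big)\right)^d$$
in absolute value.

Recall that $\log D\le\delta\sqrt{\log n}$. For small enough $\delta$ and large $n$, the bracket is at most $1/2$ and $\eta w/4\ge\delta\ell$. The contribution is then at most $\kappa\sigma n^{-\delta\ell}$. Adding the two contributions proves the theorem. $\square$

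### 5.3 Signed spikes

The algorithms of [4, 5] take $z\in\{\pm1\}^n$. Part (a) covers this case, since its proof applies to every $z$ of norm $\sqrt n$.

For positive circuits, part (b) also holds with $z$ uniform on $\{\pm1\}^n$. In that case $\hat f_d\ge0$ and $0\le\mathbb Ez^{\otimes N}\le n^{N/4}\sum_G\Phi_G$ entrywise. So the gap between the means is nonnegative, and is at most the right side of (10) with $\omega_N$ replaced by $1$. This multiplies the bound for narrow graphs by at most $\omega_{kD}^{-1/2}=1+o(1)$, and leaves the bound for wide graphs unchanged.

## 6 Conclusion

For dense tensor PCA of any even order, no choice of statistic, contraction order or bilinear matrix multiplication algorithm within the class of Theorem 1 reduces the quantum speedup to quadratic. The reason is that the signal lives on graphs of width $\Omega(\ell)$. A classical circuit in this class pays a factor $n$ for each unit of width, while the quantum algorithm pays $n^{1/4}$. The quantum algorithm uses only heaps, but heaps are nearly as numerous as all graphs of the same width.

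It remains open to find the exact classical exponent, to treat odd orders and growing $\ell$, and to remove the dependence on the cancellation ratio.
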